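# A Square-Root Law for Tones and SNR in Strongly Undersampled Compressive Illumination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the signal-to-noise ratio (SNR) that a compressive illumination radar needs when it uses few modulating tones. Consider a MIMO system with $s$ tones, $G$ range–angle bins and $R$ samples, observing $K$ targets at uniformly random grid points. Suppose that the number of samples per receiver and the range undersampling factor are both at least a fixed power of $G$. For large $G$, $C\le s\le(\log G/(C\log\log G))^2$ and $RG^{-1/\sqrt s}\le K\le R/(Cs^2\log G)$, we show that the per-target SNR needed for exact support recovery is $G^{\Theta(1/\sqrt s)}$. The lower bound holds for every choice of tones and every estimator. The upper bound is attained by a sumset of tones and a polynomial-time subspace estimator, with no limit on dynamic range. The constants in the construction are very large.

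## I. Introduction

A radar resolves closely spaced reflectors by illuminating them over a wide band, which ordinarily calls for a fast receiver. Compressive illumination avoids this by transmitting several copies of a narrowband linear frequency modulated (LFM) pulse, each shifted by a modulating tone. The receiver is a stretch processor followed by a slow uniform sampler, so each target appears as a known pattern of aliased sinusoids.

Sugavanam, Baskar and Ertin [1], extending [2], analyze this scheme using the LASSO theory of [3]. With $R$ samples and $G$ range–angle bins, their guarantee covers random scenes of order $R/\log^2G$ targets at a per-target SNR of order $\log G$. It takes the number of tones proportional to the number of range bins. The scheme is attractive, however, when the tones are few, and the single-antenna recovery experiments in [1] use 1, 10 and 20. Without noise, Prony's method shows that one tone suffices for a single antenna pair. The extent to which the guarantee can be improved is therefore governed by a trade between tones and SNR.

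Related limits are known for other acquisition models. For one contiguous frequency band, noise amplification grows exponentially with the size of an unresolved cluster [4], [5]. For separately observed blocks of measurements, [6] gives support-dependent guarantees using at least logarithmically many blocks. For MIMO radar with stochastic waveforms, [7] shows that the sample count depends on how the targets are distributed in angle. We know of no earlier result that determines the SNR needed with a given number of narrow bands, all aliased into one receiver channel.

We show that, under strong undersampling and for random on-grid scenes with nearly as many targets as samples,

$$
\log(\text{required SNR})\asymp\frac{\log G}{\sqrt s},
$$

where $s$ is the number of tones and lies in the range (4) below.

An informal count explains the square root. A random scene contains about $\log G/\Lambda$ targets in some interval whose width is $e^{-\Lambda}$ times the resolution of one LFM pulse. Locating them takes about $\log^2G/\Lambda$ nats. At SNR $S$, one tone reveals about $\log S/\Lambda$ moments of this cluster, each to about $\log S$ nats. Hence $s\log^2S\gtrsim\log^2G$. Most of our work goes into attaining this bound, since a cluster can contain far more targets than there are tones.

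**Table I.** Support recovery for random scenes. The last two rows assume (2) and (4).

| Tones | Targets | SNR | Reference |
|---|---|---|---|
| Random, proportional to the number of range bins | $O(R/\log^2G)$ | $O(\log G)$ suffices | [1], [2] |
| Any $s$ tones | $RG^{-1/\sqrt s}\le K\le R/\log G$ | $G^{c/\sqrt s}$ is necessary | Theorem 1 |
| At most $s$ designed tones | $K\le R/(Cs^2\log G)$ | $G^{C/\sqrt s}$ suffices | Theorem 2 |

Section II describes the model and Section III states the results. Section IV gives the construction, and Section V contains the proofs.

## II. System model

### A. System setup

Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $|t|_{\mathbb T}$ be the distance from $t$ to the nearest integer. Logarithms are natural.

There are $N_T$ transmitters, $N_R$ receivers and $N$ range bins. The product of the LFM bandwidth and the delay swath is $M$, which is also the number of samples per receiver in [1]. The ratio of pulse length to delay swath is $p$. Put $G=NN_TN_R$ and $R=MN_R$. The total number of tones is $s$, written $N_cN_T$ in [1].

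Tone $l$ has frequency index $f_l$, transmitter $\xi_l$ and weight $c_l$. For a grid point $g=(m,v)$ with $0\le m<N$ and $0\le v<N_TN_R$, the response at receiver $k$ and time $n$ is

$$
\mathbf a_g(k,n)=\frac{e(kv/N_R-nm/N)}{\sqrt{sR}}
\sum_{l=1}^s c_l\,e\!\left(\frac{\xi_lv}{N_TN_R}-\frac{f_lm}{N}+\nu_ln\right),
\qquad \nu_l=\frac{pf_l}{M}. \tag{1}
$$

We observe $\mathbf y=\sum_gx_g\mathbf a_g+\mathbf w$, where $\mathbf w\sim\mathcal{CN}(0,\sigma^2I)$.

A *standard system* has distinct integers $f_l\in[0,N)$, weights of modulus one, an integer $p$ coprime to $M$, and times $n=0,\dots,M-1$. This is the architecture of [1], [2].

A *general $s$-tone system* may have any real $f_l$ and $p$, and any finite set of real sampling times in $[0,M]$. It may also replace $c_le(\xi_lv/(N_TN_R))$ by any complex function of $l$ and $v$. We require only that $\|\mathbf a_g\|_2\le1$.

The *angle class* of $g$ is $v\bmod N_R$. Throughout, we fix $\gamma\in(0,1/2]$ and assume strong undersampling in the sense that

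$$
G^\gamma\le M\le NG^{-\gamma}. \tag{2}
$$

### B. Target model

As in [1], the support of $\mathbf x$ is a uniformly random $K$-subset of the grid. The nonzero coefficients have independent uniform phases and arbitrary magnitudes. The SNR of the scene is $\min_{x_g\ne0}|x_g|^2/\sigma^2$.

### C. Problem statement

Call $S$ achievable if some general $s$-tone system and some estimator recover the support with probability at least $1/2$, for every choice of magnitudes with SNR at least $S$. We seek the infimum $S^*(s)$ of the achievable values.

## III. Recovery guarantees

**Theorem 1.** For every $\epsilon>0$ there is $c=c(\gamma,\epsilon)>0$ such that the following holds for all large $G$. Assume (2) and $1\le K\le R/\log G$. Let every target satisfy $|x_g|^2=\rho\sigma^2\log G$, where $\rho\ge2$. If

$$
s\le\frac{c\log^2G}{\log\rho\,\log(\rho R/K)}, \tag{3}
$$

then, for every general $s$-tone system, every estimator recovers the support with probability at most $\epsilon$.

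**Theorem 2.** There is $C=C(\gamma)$ such that the following holds for all large $G$. Assume (2), let $p$ be coprime to $M$, and let

$$
C\le s\le\left(\frac{\log G}{C\log\log G}\right)^2. \tag{4}
$$

There exist a standard system with at most $s$ tones and unit-norm columns, and a polynomial-time estimator, with this property. If $K\le R/(Cs^2\log G)$, then with probability at least $1-1/G$ over the support and the noise, the estimator returns the exact support for every coefficient vector on that support with SNR at least $G^{C/\sqrt s}$.

**Corollary 1.** Assume (2), (4) and $RG^{-1/\sqrt s}\le K\le R/(Cs^2\log G)$. There is $c'=c'(\gamma)>0$ such that, for all large $G$,

$$
G^{c'/\sqrt s}\le S^*(s)\le G^{C/\sqrt s}.
$$

### A. Discussion

*Theoretical considerations.* For fixed $s\ge C$, Corollary 1 includes the sparsity $K\asymp R/\log^2G$ of [1]. A bounded number of tones then forces an SNR polynomial in $G$, with exponent of order $1/\sqrt s$. At the upper end of (4), fewer than $\log^2G$ tones recover $R/\log^5G$ targets at polylogarithmic SNR. At the sparsity and amplitude threshold of [1], where $\rho$ is constant, Theorem 1 requires at least order $\log^2G/\log\log G$ tones, whatever the estimator.

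The converse uses Fano's inequality, as is customary in support recovery [8]. The estimator is MUSIC [9], applied to a block Hankel matrix as in [10], [11]. Sampling at sums of frequencies appears in [12], and interpolating polynomials are used to bound singular values in [5]. We also use Blaschke–Potapov factors [13] and the separation of nearly sparse vectors from spread ones [14]. The main new step is Lemma 7. It shows that $O(h)$ bands give conditioning $G^{-O(1/h)}$ on all clusters of a random scene, including clusters much larger than $h$.

*Hardware considerations.* Theorem 2 changes only the tone frequencies, their assignment to transmitters, and the digital processing. Theorem 1 shows that, at a fixed LFM bandwidth, a faster sampler does not remove the SNR cost. Our constants are far too large for the construction to serve as a practical design, and we report no simulations.

## IV. Tone design and recovery algorithm

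### A. Parameters

Set $\lambda=\lceil5/\gamma\rceil$, $\kappa=\lceil1000/\gamma\rceil$ and $C_1=1+768\kappa^4\lambda$. Let $h=\lfloor\sqrt s/C_1\rfloor$ and $H=C_1h$. We use $H^2$ tones. Since $s/4\le H^2\le s$, we may take $s=H^2$ in proving Theorem 2. Define

$$
Q=\lfloor G^{\gamma/(4h)}\rfloor,\qquad Z=\lfloor G^{\gamma/4}\rfloor,\qquad
\eta=Q^{-1/(4\kappa)},\qquad t=48\kappa\lambda h,
$$

$$
L=\lfloor M/6\rfloor,\qquad D=\lfloor M/(100\kappa\log G)\rfloor.
$$

If $C$ and $G$ are large, the hypotheses of Theorem 2 give

$$
\begin{gathered}
h\ge6\lambda+13,\qquad H\le\log G,\qquad Q\ge(\log G)^{24\kappa},\\
Q^h\le G^{\gamma/4},\qquad G\le Q^{\lambda h},\qquad K\le N_RD/s^2.
\end{gathered} \tag{5}
$$

In particular, $\eta^{t/2}\le G^{-6}$. We use (5) freely to absorb small powers of $\log G$ into $Q$.

### B. Tones

We first list $H$ pairs $(F_a,\Xi_a)$, called *rows*.

- The $h$ *digit rows* are $(MZQ^{a-1},0)$ for $1\le a\le h$.
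- The remaining rows form $4\kappa t$ *blocks*. A block has a generator $(F,\Xi)\in\mathbb Z_N\times\mathbb Z_{N_T}$ and consists of the rows $(iF,i'\Xi)$ for $0\le i,i'<2\kappa$.

Each ordered pair of rows $l=(a,b)$ gives one tone:

$$
f_l=(F_a+F_b-\zeta_l)\bmod N,\qquad
\xi_l=(\Xi_a+\Xi_b)\bmod N_T,\qquad c_l=1,
$$

where $\zeta_l\in\{0,\dots,2L-1\}$. The generators and shifts are chosen to satisfy two conditions.

**(D1)** For each nonzero $d\in\mathbb Z_N$, fewer than $t$ blocks have $|Fd/N|_{\mathbb T}<\eta$. For each nonzero $d\in\mathbb Z_{N_T}$, fewer than $t$ blocks have $|\Xi d/N_T|_{\mathbb T}<\eta$.

**(D2)** The number $0$ and the $s(s-1)$ differences $\nu_l-\nu_{l'}$, $l\ne l'$, are pairwise at least $M^{-1/2}$ apart modulo one.

Let $O$ be the set of numbers in (D2). The $\nu_l$ are distinct multiples of $1/M$ modulo one, so the columns (1) have unit norm.

### C. Estimator

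A unitary DFT across the receivers separates the angle classes and preserves the noise distribution. Let $y(n)$ be its output for class $v_0$. For $g=(m,v_0+N_Ru)$, put

$$
\chi_a(g)=e\!\left(\frac{\Xi_au}{N_T}-\frac{F_am}{N}\right),\qquad
\psi_g=\frac{\big(\chi_a(g)e(-nm/N)\big)_{a\le H,\ 0\le n<2L}}{\sqrt{2LH}}.
$$

Demodulate each tone and form a block Hankel matrix:

$$
y_l(n)=e\!\left(-\frac{\xi_lv_0}{N_TN_R}-\nu_l(n+\zeta_l)\right)y(n+\zeta_l),
\qquad
Y_{(a,n),(b,n')}=y_{(a,b)}(n+n'),
$$

where $0\le n,n'<2L$. Set $\Gamma=Q^{6\lambda+13}$ and $\tau=2\sigma H\sqrt{M\log G}$. Let $\Pi$ project onto the left singular vectors of $Y$ whose singular values exceed $2\tau\Gamma$. Declare a target at $g$ when

$$
\|(I-\Pi)\psi_g\|_2<\frac1{2\Gamma}. \tag{6}
$$

Substitution in (1) shows that the noiseless part of $Y$ is

$$
Y_0=\frac{2L}{\sqrt M}\sum_{g\text{ in the class}}x_g\psi_g\psi_g^T+Y_{\rm alias}. \tag{7}
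$$

Block $l=(a,b)$ of $Y_{\rm alias}$ is a linear combination of the matrices with entries $e(-(n+n')(m/N+\nu_l-\nu_{l'}))$. Here $m$ is the range of a target in the class and $l'\ne l$. We write $O_a$ for the set of offsets $\nu_l-\nu_{l'}$ occurring in block row $a$. The sets $O_a$ partition $O\setminus\{0\}$.

## V. Proofs

### A. The lower bound

Set

$$
\Lambda=\min\{\log(R/K),(\gamma/8)\log G\},\qquad
W=\left\lfloor\frac{e^{-\Lambda}N}{4\pi M}\right\rfloor.
$$

For large $G$ we have $\Lambda\ge\log\log G$ and $W\ge G^{\gamma/2}$. Partition the range bins into intervals with lengths between $W$ and $2W$. A *cell* consists of one interval and one angle class. Its number $q$ of grid points satisfies

$$
q\ge G^{\gamma/2},\qquad
\frac{e^{-\Lambda}}{8\pi R}\le\frac qG\le\frac{e^{-\Lambda}}{2\pi R}.
$$

**Lemma 1.** With probability $1-o(1)$, the largest number $k$ of targets in a cell satisfies $\gamma\log G/(16\Lambda)\le k\le G^{\gamma/4}$.

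*Proof.* Some cell contains at least $n$ targets with probability at most $G\max(Kq/G)^n\le G2^{-n}$. This proves the upper bound.

The lower bound is immediate if $\Lambda=(\gamma/8)\log G$. Otherwise $K=Re^{-\Lambda}$. Put $k_0=\lfloor\gamma\log G/(8\Lambda)\rfloor\ge1$. In falling factorial notation, a cell contains exactly $k_0$ targets with probability

$$
\binom K{k_0}\frac{(q)_{k_0}}{(G)_{k_0}}
\frac{(G-q)_{K-k_0}}{(G-k_0)_{K-k_0}}
\ge\frac12\left(\frac{Kq}{2k_0G}\right)^{k_0}
\ge\frac12e^{-4\Lambda k_0}\ge\frac12G^{-\gamma/2}.
$$

We used that the last ratio is at least $1-Kq/(G-K)$, and that $k_0$ and $16\pi$ are at most $e^\Lambda$.

Multivariate hypergeometric counts are negatively associated [15]. Thus the probability that all counts are below $k_0$ is at most the product of the individual probabilities. There are at least $G^\gamma$ cells, so this product is at most $\exp(-G^{\gamma/2}/2)$. ∎

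**Lemma 2.** Suppose that the scene consists of $k$ uniformly placed targets in one cell, with the amplitudes of Theorem 1. The mutual information between the support and $\mathbf y$ is at most $s\ell(3+\ell/\Lambda)$, where $\ell=\log(1+\rho k\log G/s)$.

*Proof.* Let $T$ be diagonal with entries $n/M$, and let $m_0$ be the first range in the cell. Apply the unitary map $\exp(2\pi\sqrt{-1}\,m_0MT/N)$ to the data. Each column in the cell then has the form

$$
\exp\big(-2\pi\sqrt{-1}\,(m-m_0)MT/N\big)\mathbf u_g,
$$

where $\|\mathbf u_g\|\le1$ and $\mathbf u_g$ lies in a fixed space $U$ of dimension at most $s$. The exponent has norm at most $e^{-\Lambda}$. By Taylor's theorem, the column is within $e^{-i\Lambda}$ of $U+TU+\dots+T^{i-1}U$, which has dimension at most $is$.

Let $\Sigma$ be the signal covariance divided by $\sigma^2$. The phases are independent, so $\Sigma$ is $k\rho\log G$ times the average outer product of these columns. Its eigenvalues after the largest $is$ therefore sum to at most $k\rho e^{-2i\Lambda}\log G$. Group the eigenvalues in sets of $s$. The Gaussian maximum entropy bound and concavity show that the information is at most

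$$
\log\det(I+\Sigma)\le s\sum_{i\ge0}\log\big(1+(e^\ell-1)e^{-2i\Lambda}\big).
$$

The terms with $i\le\lceil\ell/(2\Lambda)\rceil$ are each at most $\ell$. The remaining terms sum to at most $1-e^{-\ell}\le\ell$. ∎

*Proof of Theorem 1.* Reveal all cell counts, and the entire scene outside the first fullest cell. The support within that cell is a uniform $k$-subset. On the event of Lemma 1, its entropy is $\log\binom qk\ge(\gamma/4)k\log G$.

Put $z=k\log G/s$ and $r=\log\rho$. By Lemma 2 and Fano's inequality, the conditional success probability is at most

$$
\frac{4\ell(3+\ell/\Lambda)}{\gamma z}+o(1).
$$

Condition (3) and Lemma 1 give $z\ge\gamma r(1+r/\Lambda)/(16c)\ge\gamma/(32c)$. Since $\ell\le r+\log(1+z)$,

$$
\frac{\ell(3+\ell/\Lambda)}z
\le\frac{48c}\gamma+\frac{3\log(1+z)+2\log^2(1+z)}z.
$$

The right side tends to zero uniformly as $c\to0$. ∎

### B. The upper bound

**Lemma 3.** Conditions (D1) and (D2) can be satisfied.

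*Proof.* Choose each $F$ and $\Xi$ independently and uniformly among the units of its ring. If $d\in\mathbb Z_N$ has order $n\ge2$, then $Fd/N$ is uniform on the reduced fractions with denominator $n$. There are at least $n/(1+\log_2n)$ such fractions, and at most $2\eta n$ are within $\eta$ of an integer. The same holds for $\Xi$. Hence (D1) fails with probability at most

$$
2G\big(4\kappa t\cdot2\eta(1+\log_2G)\big)^t\le2G\eta^{t/2}=o(1).
$$

Next choose the $\zeta_l$ independently and uniformly. Since $p$ is coprime to $M$, each value of $\nu_l$ modulo one has probability at most $1/L$. The difference of two expressions in (D2) is a nonzero linear form in the $\nu_l$, with integer coefficients of modulus at most two. Conditioning on all but one variable shows that it is within $M^{-1/2}$ of an integer with probability $O(M^{-1/2})$. There are at most $s^4$ forms, so (D2) fails with probability $o(1)$. ∎

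We first work with $2K$ independent uniform grid points, generated so as to expose three scales of randomness. For each $j$, take independent uniform variables $\varphi_j,\theta_j\in[0,1)$, $\iota_j\in\{0,\dots,Z-1\}$, and an angle $v_j$. Set $g_j=(m_j,v_j)$, where

$$
m_j=\lfloor N\varphi_j\rfloor+\left\lfloor\frac{N\theta_j}{MZ}\right\rfloor+\iota_j\pmod N.
$$

The first summand makes $m_j$ uniform. By (2) and (5),

$$
|m_j/N-\varphi_j|_{\mathbb T}\le2Q^{-h}/M. \tag{8}
$$

For a given angle class, write $d_{j,o}=|\varphi_j+o-\varphi|_{\mathbb T}$, where $j$ runs over points in the class and $o\in O$. Define

$$
\Omega(\varphi)=\prod_{j,o}\max\left\{1,\frac1{Dd_{j,o}}\right\},
\qquad
X(\varphi)=\sum_{d_{j,o}>1/(8D)}\frac4{d_{j,o}}.
$$

**Lemma 4.** With probability $1-O(G^{-2})$, the following hold in every class.

1. For all $m$, $\Omega(m/N)\le G^6$ and $X(m/N)\le132D\log G$.
2. For every point $i$ in the class, $\Omega(\varphi_i)\le G^6$ when the factors with $j=i$ are omitted.

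*Proof.* By (D2), each $j$ contributes at most one factor greater than one to $\Omega$. Integrating over $\varphi_j$ and $v_j$ gives

$$
\mathbb E\,\Omega(\varphi)^{1/2}\le\left(1+\frac{2s^2}{N_RD}\right)^{2K}\le e^4.
$$

This also holds at $\varphi_i$, after conditioning on point $i$ and omitting it.

The contribution $X_j$ of one point to $X$ satisfies

$$
X_j\le32D+8s^2\sqrt M\le33D,\qquad \mathbb EX_j\le8s^2\log G/N_R.
$$

Using $e^x\le1+2x$ on $[0,1]$, we obtain $\mathbb Ee^{X/(33D)}\le G$. Markov's inequality and a union bound finish the proof. ∎

Fix values of $(\varphi_j,v_j)$ satisfying Lemma 4, and fix a grid point $g=(m,v)$. For $j$ in its class, call $(j,o)$ *near* if $|\varphi_j+o-m/N|_{\mathbb T}\le1/(8D)$, and *far* otherwise. Each near pair contributes a factor of at least eight to $\Omega(m/N)$, so there are at most $3\log G$ near pairs. Define the *cluster*

$$
\mathcal C=\{j:(j,0)\text{ is near}\},\qquad k=|\mathcal C|.
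$$

From now on, a polynomial means a polynomial in $e(-\varphi)$. Put

$$
q_z(\varphi)=\tfrac12\big(1-e(-D(\varphi-z))\big).
$$

This has degree $D$, vanishes at $z$, and has modulus at most one. Also,

$$
|q_z(\varphi)|\ge D|\varphi-z|_{\mathbb T}
\quad\text{if }|\varphi-z|_{\mathbb T}\le1/(2D). \tag{9}
$$

To cancel the near aliases in row $a$, define

$$
W_a=\prod_{(j,o)\text{ near},\ o\in O_a}q_{m_j/N+o}.
$$

By (D2), no point of $\mathcal C$ occurs in these products. Let $\widetilde W_a$ be the same product with $\varphi_j$ in place of $m_j/N$. By (8) and the choice of $D$,

$$
|W_a(\varphi)-\widetilde W_a(\varphi')|\le Q^{-h}
\quad\text{if }|\varphi-\varphi'|_{\mathbb T}\le2Q^{-h}/M. \tag{10}
$$

For a vector $u$, write $[u,\varphi]=L^{-1/2}(u_ae(-n\varphi))_{a,\,0\le n<L}$. For $g'=(m',v')$ in the class of $g$, set

$$
\Phi_{g'}=\big[(\chi_a(g')W_a(m'/N))_{a\le H},\ m'/N\big].
$$

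These vectors have norm at most $\sqrt H$. We first show that small sets of them are well conditioned.

**Lemma 5.** Let $I$ be a set of at most $2\kappa$ grid points in the class, each satisfying $|(m'-m)/N|_{\mathbb T}\le1/(4D)$. Then

$$
\Big\|\sum_{g'\in I}\alpha_{g'}\Phi_{g'}\Big\|_2\ge Q^{-2}\|\alpha\|_\infty.
$$

*Proof.* For $g'\in I$, Lemma 4 and (9) give $\prod_a|\widetilde W_a(m'/N)|\ge G^{-6}$. Since $(2\eta)^t\le G^{-6}$, fewer than $t$ factors are below $2\eta$. By (10), fewer than $t$ rows have $|W_a(m'/N)|<\eta$.

Fix $g^\circ\in I$. Discard every block containing such a row for some $g'\in I$. For each $g'\ne g^\circ$, also discard the exceptional blocks in (D1) for the range difference, or for the difference in $u$ if the ranges agree. Fewer than $4\kappa t$ blocks are discarded, so one remains.

In that block, each $g'\ne g^\circ$ is separated from $g^\circ$ by the character $\chi$ of row $(F,0)$ or $(0,\Xi)$, with $|\chi(g^\circ)-\chi(g')|\ge4\eta$. Multiply the corresponding functions

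$$
\frac{\chi-\chi(g')}{\chi(g^\circ)-\chi(g')}.
$$

The product is a combination $\sum_ad_a\chi_a$ of rows in the block. It is one at $g^\circ$ and zero on the rest of $I$, and $\|d\|_1\le(2\eta)^{-2\kappa}$.

For rows in the block, define

$$
P_a=\frac{d_a}{W_a}\left(1-\prod_{g'\in I}\left(1-\frac{W_a}{W_a(m'/N)}\right)\right),
$$

and set the other $P_a$ to zero. Each $P_a$ is a polynomial of degree at most $6\kappa D\log G\le L/2$, and $P_aW_a=d_a$ at all the frequencies $m'/N$. Moreover,

$$
\|P(\varphi)\|_2\le(2\eta)^{-2\kappa}(2/\eta)^{2\kappa}=Q.
$$

Lemma 9 in the appendix gives the lower bound $|\alpha_{g^\circ}|/(\sqrt2Q)$. ∎

For $j\in\mathcal C$, approximate the digit rows of $\Phi_{g_j}$ by

$$
\widetilde\Phi_j=
\Big[\Big(e\big(-F_a\lfloor N\varphi_j\rfloor/N-Q^{a-1}\theta_j\big)\widetilde W_a(\varphi_j)\Big)_{a\le h},\ \varphi_j\Big].
$$

These vectors do not depend on any $\iota_j$. Since $F_aZ/N\le Q^{-h}$ for $a\le h$, (8) and (10) bound the approximation error in norm by

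$$
10\sqrt h\,Q^{-h}. \tag{11}
$$

**Lemma 6.** Put $d=8\lambda h$ and $\epsilon_1=Q^{-6\lambda-2}$. With probability at least $1-G^{-4}$ over the $\theta_j$, one can delete fewer than $d$ indices from $\mathcal C$ so that each remaining $\widetilde\Phi_j$ is at distance at least $\epsilon_1$ from the span of the other remaining vectors.

*Proof.* Fix $i\in\mathcal C$ and $I\subset\mathcal C\setminus\{i\}$, and condition on $(\theta_j)_{j\in I}$. Write $\widetilde\Phi_j=[u_j,\varphi_j]$. Let $\Theta$ be the matrix polynomial given by Lemma 10 for the indices in $I$, and let $\Delta=\operatorname{diag}(\widetilde W_a(\varphi_i))_{a\le h}$. Lemma 4 and (9) give

$$
|\det(\Delta\Theta(\varphi_i))|\ge G^{-6}.
$$

Hence there is a unit vector $u$, independent of $\theta_i$, with $\|\Delta\Theta(\varphi_i)u\|\ge G^{-6/h}\ge Q^{-6\lambda}$. By Lemma 11,

$$
|u_i^T\Theta(\varphi_i)u|\ge Q^{-6\lambda-1}
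$$

except with probability $9h/Q$. Apply Lemma 9 with $P=\Theta u$, whose degree is at most $kD\le L/2$. Outside the exceptional event, $\widetilde\Phi_i$ is at distance at least $\epsilon_1$ from the span indexed by $I$.

Now repeatedly delete a vector at distance less than $\epsilon_1$ from the span of the other remaining vectors. Consider a specified deletion sequence $i_1,\dots,i_d$. The event at step $r$ does not involve $\theta_{i_1},\dots,\theta_{i_{r-1}}$. Integrating the variables in this order bounds the probability of the sequence by $(9h/Q)^d$. Thus $d$ deletions occur with probability at most

$$
(9hk/Q)^d\le Q^{-d/2}\le G^{-4}. \qquad ∎
$$

Lemma 6 confines approximate null vectors to a space of dimension $O(h)$. The variables $\iota_j$, which have not yet been used, exclude that space.

**Lemma 7.** With probability at least $1-2G^{-4}$, the matrix with columns $\Phi_{g'}$, indexed by the distinct points of $\{g\}\cup\{g_j:j\in\mathcal C\}$, has smallest singular value at least $\epsilon_2=Q^{-6\lambda-12}$.

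*Proof.* Condition on values of the $\theta_j$ satisfying Lemma 6, and let $\mathcal C'$ be the surviving indices. Put $g_0=g$, and let $\widetilde\Phi_0$ consist of the digit rows of $\Phi_g$. Condition also on the $\iota_j$ with $j\notin\mathcal C$. This fixes every $W_a$ and $\widetilde\Phi_0$.

Let $\Phi$ and $\widetilde\Phi$ have columns indexed by $\mathcal C\cup\{0\}$. If the conclusion fails, there is a unit vector $\alpha$ whose support indexes distinct grid points and for which $\|\Phi\alpha\|<\epsilon_2$. By (5) and (11), $\|\widetilde\Phi\alpha\|\le2\epsilon_2$.

Let $E=(\mathcal C\cup\{0\})\setminus\mathcal C'$, and use $+$ for the pseudoinverse. The space

$$
\mathcal V=\{\beta:\beta_{\mathcal C'}=-\widetilde\Phi_{\mathcal C'}^{+}\widetilde\Phi_E\beta_E\}
$$

has dimension at most $d$ and is fixed by our conditioning. Since $\|\widetilde\Phi_{\mathcal C'}^+\|\le\sqrt k/\epsilon_1$,

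$$
\operatorname{dist}(\alpha,\mathcal V)\le2\sqrt k\,\epsilon_2/\epsilon_1\le Q^{-9}.
$$

Fix a $Q^{-9}$-net of the unit ball of $\mathcal V$ with at most $(3Q^9)^{2d}\le G^{220}$ points. Some net point $\beta$ satisfies

$$
\|\alpha-\beta\|\le2Q^{-9},\qquad \|\Phi\beta\|\le Q^{-8}.
$$

At least $\kappa$ indices $j\in\mathcal C$ have $|\alpha_j|\ge Q^{-4}$. Otherwise, Lemma 5 applied to these indices and index $0$ would give

$$
\|\Phi\alpha\|\ge\frac{Q^{-2}}{\sqrt{k+1}}-k\sqrt H\,Q^{-4}>\epsilon_2.
$$

Consequently there is a $\kappa$-subset $I\subset\mathcal C$ on which the $g_j$ are distinct and $|\beta_j|\ge Q^{-4}/2$.

Fix a net point $\beta$ and a $\kappa$-subset $I$ with this lower bound, and condition on the $\iota_j$ outside $I$. Compare two outcomes of $(\iota_j)_{j\in I}$, each giving distinct points and $\|\Phi\beta\|\le Q^{-8}$. Subtraction gives a combination of at most $2\kappa$ vectors with norm at most $2Q^{-8}$. By Lemma 5, all its coefficients have modulus at most $2Q^{-6}$. A point occurring in only one outcome would have a coefficient of modulus at least $Q^{-4}/2$. The two outcomes therefore give the same set of points.

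Thus at most $\kappa!$ of the $Z^\kappa$ outcomes qualify. Summing over $\beta$ and the at most $2^k\le G^3$ sets $I$ bounds the conditional failure probability by

$$
G^{223}\kappa!\,Z^{-\kappa}\le\kappa!\,2^\kappa G^{-27}\le G^{-4}. \qquad ∎
$$

**Lemma 8.** With probability $1-O(G^{-2})$ over a uniform $K$-subset, every grid point $g$ has vectors $z,z'$ of norm at most $\Gamma$ such that, for every $\mathbf x$ on that support,

$$
z^T\psi_g=1,\qquad
z^TY_0=\frac{2L}{\sqrt M}x_g\psi_g^T,\qquad
Y_0z'=\frac{2L}{\sqrt M}x_g\psi_g.
$$

*Proof.* First take the $2K$ independent points, and assume the conclusions of Lemmas 4 and 7 for every $g$. Fix $g$ and put $\varphi_0=m/N$. For each far pair, let

$$
\delta=|m_j/N+o-\varphi_0|_{\mathbb T},\qquad n=\lceil1/(4\delta)\rceil.
$$

Then $\cos2\pi n\delta\le0$. The polynomial

$$
e(-n(\varphi-\varphi_0))\,
\frac{\cos2\pi n(\varphi-\varphi_0)-\cos2\pi n\delta}{1-\cos2\pi n\delta}
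$$

has modulus at most one, equals one at $\varphi_0$, and vanishes at $m_j/N+o$. Its degree is $2n\le2/\delta$. By (8), $\delta$ is at least half the corresponding distance $d_{j,o}$. The product $V$ of these polynomials therefore has degree at most $X(\varphi_0)\le132D\log G$.

Lemma 7 supplies a vector $z_0$ of norm at most $1/\epsilon_2$ with $z_0^T\Phi_g=1$, and with $z_0^T\Phi_{g_j}=0$ whenever $j\in\mathcal C$ and $g_j\ne g$. Regard row $a$ of $z_0$ as the coefficients of a polynomial $P_a$. Let row $a$ of $z$ contain the coefficients of

$$
\sqrt{2H}\,P_aW_aV.
$$

The degree is less than $L+135D\log G\le2L$. Parseval's identity gives $\|z\|\le\sqrt{2H}/\epsilon_2\le\Gamma$. Also,

$$
z^T\psi_{g'}=V(m'/N)\,z_0^T\Phi_{g'},
$$

which is one at $g$ and zero at every other sampled point in the class. The product $W_aV$ vanishes at every alias frequency of block row $a$, so $z^TY_{\rm alias}=0$. Equation (7) gives the first two identities.

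The same argument, with $O\setminus\{0\}$ partitioned by block columns, gives $z'$. The total failure probability is $O(G^{-2})$.

Finally, the expected number of repeated draws is at most $2K^2/G\le K/2$. With probability at least $1/2$, there are therefore at least $K$ distinct points. Conditional on this event, the first $K$ distinct points form a uniform $K$-subset. The vectors just constructed work for that subset, and conditioning at most doubles the failure probability. ∎

*Proof of Theorem 2.* Each block of $Y-Y_0$ is a Hankel matrix formed from $4L-1\le M$ independent noise samples. After reversing its columns, it embeds in a circulant matrix of order $4L-1$. Its norm is thus at most the largest modulus of the unnormalized DFT of these samples. Each DFT coefficient exceeds $2\sigma\sqrt{M\log G}$ in modulus with probability at most $G^{-4}$. Hence $\|Y-Y_0\|\le\tau$ in all classes, except with probability $G^{-2}$.

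Assume this event and the conclusion of Lemma 8. If $x_g=0$, then $\|z^TY\|\le\tau\Gamma$, so $\|z^T\Pi\|\le1/2$. It follows that

$$
1=|z^T\psi_g|\le\tfrac12+\Gamma\|(I-\Pi)\psi_g\|,
$$

and (6) rejects $g$.

If $x_g\ne0$, then $\|(I-\Pi)Y\|\le2\tau\Gamma$ gives

$$
\frac{2L}{\sqrt M}|x_g|\,\|(I-\Pi)\psi_g\|
=\|(I-\Pi)Y_0z'\|\le3\tau\Gamma^2.
$$

Thus (6) accepts $g$ whenever $|x_g|\ge\sigma Q\Gamma^3$. The SNR required is at most

$$
Q^{36\lambda+80}\le G^{60/h}\le G^{C/\sqrt s}.
$$

The estimator uses $N_R$ singular value decompositions of order $2LH$ and $G$ projections, so it runs in polynomial time. ∎

*Proof of Corollary 1.* Theorem 2 gives the upper bound. Take $c$ from Theorem 1 with $\epsilon=1/4$, and put $c'=\min\{c/2,1\}$ and $\rho=G^{c'/\sqrt s}$. By (4), $\rho\ge2$ for large $G$. Since $\log(R/K)\le\log G/\sqrt s$, condition (3) holds. Therefore $S^*(s)\ge\rho$. ∎

## VI. Conclusion

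For strongly undersampled compressive illumination, and random on-grid scenes in the range of Corollary 1, the best achievable SNR in decibels is of order $\log G/\sqrt s$. The leading constant remains undetermined, and our bounds need not match for scenes much sparser than $RG^{-1/\sqrt s}$. We have not shown that independently chosen tones, or the LASSO, attain the same law. Targets off the grid and bounded undersampling factors are also outside our results.

## Appendix: Additional lemmas

**Lemma 9.** Let $P$ be a vector polynomial of degree at most $L/2$, with $\|P(\varphi)\|_2\le A$ for all real $\varphi$. If $u_j^TP(\varphi_j)=0$ for all $j\ne i$, then

$$
\Big\|\sum_j\alpha_j[u_j,\varphi_j]\Big\|_2
\ge\frac{|\alpha_i|\,|u_i^TP(\varphi_i)|}{\sqrt2A}.
$$

*Proof.* Put $L'=\lceil L/2\rceil$ and multiply $P$ by $L'^{-1}\sum_{n<L'}e(-n(\varphi-\varphi_i))$. The product has degree less than $L$. By Parseval's identity, its coefficient vector has norm at most $A\sqrt{2/L}$. Its bilinear pairing with the displayed sum is $L^{-1/2}\alpha_iu_i^TP(\varphi_i)$. Apply the Cauchy–Schwarz inequality. ∎

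The next lemma is a polynomial version of the classical Blaschke–Potapov construction [13].

**Lemma 10.** Given $u_1,\dots,u_k\in\mathbb C^h$ and real $\varphi_1,\dots,\varphi_k$, there is an $h\times h$ matrix polynomial $\Theta$ of degree at most $kD$ such that

$$
\|\Theta(\varphi)\|\le1,\qquad u_j^T\Theta(\varphi_j)=0,\qquad
\det\Theta=\prod_jq_{\varphi_j}.
$$

*Proof.* Start with $\Theta_0=I$. Choose a rank-one orthogonal projector $E_j$ that fixes the row vector $u_j^T\Theta_{j-1}(\varphi_j)$ under right multiplication. Set

$$
\Theta_j=\Theta_{j-1}(I-E_j+q_{\varphi_j}E_j).
$$

The new factor is a contraction with determinant $q_{\varphi_j}$. It imposes the $j$th vanishing condition and preserves the earlier ones. Take $\Theta=\Theta_k$. ∎

**Lemma 11.** If $u\in\mathbb C^h$ is a unit vector and $\theta$ is uniform on $[0,1)$, then

$$
\mathbb P\left(\Big|\sum_{a=1}^hu_ae(-Q^{a-1}\theta)\Big|\le\frac1Q\right)\le\frac{9h}Q.
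$$

*Proof.* The base-$Q$ digits $d_a$ of $\theta$ are independent and uniform. Replacing each $Q^{a-1}\theta$ by $d_a/Q$ changes the sum by at most $2\pi\sqrt h/Q$. Choose $a$ with $|u_a|\ge h^{-1/2}$ and condition on the other digits. The event forces $e(-d_a/Q)$ into a fixed disc of radius $8h/Q$. Roots of unity at cyclic index distance $r$ are at least $4r/Q$ apart, so the disc contains at most $8h+1\le9h$ of them. ∎
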